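# Formation control with binary information and no common frame: global convergence in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study formation keeping for kinematic rigid bodies in $\mathbb R^p$, $p\ge2$, that share a clock but no orientation. At each step an agent obtains two bits per neighbor: the signs of randomly chosen components of the relative position error and of the relative attitude error. It adds up the bits, moves accordingly and applies a random dither. The law has no memory, sends no messages, and its gains depend on time only. We prove that on every connected undirected graph, and from every initial condition, the attitude and shape errors converge to zero with probability one. For fixed $p$, the errors stay below $\varepsilon$ with probability $1-\varepsilon$ after a time that is polynomial, of large degree, in the number of agents, in $1/\varepsilon$ and in the diameters of the initial and desired configurations. The result tolerates random bit flips and link failures with symmetric statistics, as well as adversarial sensor errors of order $k^{-1/2}$ at step $k$. In contrast, the gradient law of a fixed smooth pair potential, fed with exact measurements, fails with positive probability on long cycles under every schedule of vanishing nonsummable gains and positive dither.

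## 1 Introduction

Mobile agents keep a formation by correcting the errors they detect relative to their neighbors. A basic question is how little they need to detect. Jafarian and De Persis [1] showed that the signs of the coordinates of the errors suffice to reach the formation exactly on any connected undirected graph. Their sensors rely on one piece of perfect global information: all local frames have the same orientation. Without it, the agents must also align their frames, from equally coarse data. This changes the nature of the problem. The rotation group is not simply connected, and along a cycle of the graph the frames can wind around it while every agent nearly agrees with its neighbors.

*Literature review.* Sign-based consensus in Euclidean space was studied in [2], [3]. The signum attitude protocols of [4] use axis-angle coordinates relative to a common frame. When only relative attitudes are available, the standard gradient laws have stable twisted states on long cycles [5]. Several remedies are known.

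- The coupling can be reshaped using a bound on the size of the network. This gives almost global convergence on the circle [6] and on $SO(3)$ [7], [8].
- The agents can communicate auxiliary variables [9], or the state can be lifted to a larger Stiefel manifold [10].
- Each agent can move toward one randomly selected neighbor, which synchronizes the circle globally with probability one [11].

For planar formations without a common orientation, [12] obtains almost global convergence from a spanning tree, exact displacements and one transmitted scalar per edge direction. All these remedies use real-valued measurements. We are not aware of a global result, with or without a time bound, for signs of relative attitudes on general graphs.

*Main contribution.* We keep the form of the law in [1], a sum of signs over the neighbors, but let each agent choose at random which component it compares, and we add a dither. For kinematic agents with a common clock, one such law works on all connected undirected graphs. It aligns the frames (Theorem 1) and achieves the shape (Theorem 2) from every initial condition, almost surely and, for fixed dimension, in polynomial time. No fixed smooth pair potential has the almost sure property on all cycles, however its vanishing nonsummable gains and its dither are scheduled (Theorem 3). In this sense the discontinuity of a binary sensor is an advantage.

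On average our law descends a sum of unsquared distances, a type of cost familiar from robust estimation [13]. We show that its second variation has negative trace along a finite family of flows. Averaging second variations in this way goes back to Lawson and Simons [14], and was applied to smooth synchronization costs in [8], [10]. Treating the axes of a frame in order also appears in [8]. Polynomial bounds for escaping saddle points such as [15] assume smoothness, which our cost lacks. We instead convert the trace inequality into a bound in terms of Fisher information, and combine it with the interpolation method developed for Langevin algorithms in [16], [17].

Section 2 describes the model and the control law. Section 3 analyzes the attitudes and Section 4 the positions. Section 5 treats smooth couplings, and Section 6 concludes. Standard probabilistic facts are listed in Appendix A.

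*Notation.* Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}A^TB$, with norm $\|\cdot\|$, and $SO(p)^N$ carries the induced metric. Densities refer to the Haar probability measure, and $\Delta$ is the Laplacian. Gradients are tuples of skew matrices, defined by $\langle\nabla F(R),\Omega\rangle=\frac{d}{dt}F(Re^{t\Omega})|_{t=0}$. We write $\operatorname{sk}M=(M-M^T)/2$ and $\operatorname{unit}(v)=v/\|v\|$, with $\operatorname{unit}(0)=0$ and $\operatorname{sign}0=1$. The matrix $J_m$ is the orthogonal projector onto the first $m$ coordinates. The heat kernel of $\Delta$ on $SO(p)$ at time $s$ is $h_s$. For $p=2$ it is a wrapped normal density.

## 2 Preliminaries

### 2.1 The multi-agent system

There are $N\ge2$ agents, the nodes of a connected undirected graph with edge set $E$. We write $j\sim i$ for neighbors. Agent $i$ has position $x_i\in\mathbb R^p$ and attitude $R_i\in SO(p)$ in an inertial frame that it does not know. The agents are kinematic: they can execute any translation and rotation specified in their own frames. They act at common steps $k=1,2,\dots$

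The desired shape is given by points $x_1^*,\dots,x_N^*$. Put $z_{ij}^*=x_j^*-x_i^*$. Agent $i$ knows $z^*_{ij}$ for $j\sim i$.

### 2.2 Problem statement

We require the following from every initial condition.

(i) The attitudes align: $\delta(R):=\max_{i,j}\|R_i-R_j\|\to0$.

(ii) The shape is achieved: $\max_{i,j}\|R_i^T(x_j-x_i)-z_{ij}^*\|\to0$.

Let $\operatorname{err}(k)$ be the sum of these two errors at step $k$. The location and orientation of the formation as a whole are left free and need not converge.

*Epoch* $\ell\ge0$ consists of the steps $2^{12\ell}\le k<2^{12(\ell+1)}$. In it we use the gains
$$\theta_k=2^{-\ell},\qquad \alpha_k=\theta_k^{10},\qquad \mu_k=k^{-1/120}.$$
At step $k$, every agent $i$ does the following.

1. It moves to $\hat x_i=x_i+\mu_k\zeta_i$, with $\zeta_i$ uniform in the unit ball.
2. It draws a uniform unit vector $a_i\in\mathbb R^p$. It draws $m\in\{1,\dots,p-1\}$ with probability $\pi_m$ proportional to $(120p)^{-m}$, and then a matrix $M_i$ uniformly from $\{M=MJ_m,\ \|M\|=1\}$.
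3. For each $j\sim i$ it reads
$$\begin{aligned}
s_{ij}&=\chi_{ij}\operatorname{sign}\big(\langle M_i,R_i^TR_j-I\rangle+\nu_{ij}\big),\\
s'_{ij}&=\chi'_{ij}\operatorname{sign}\big(a_i^T[R_i^T(\hat x_j-\hat x_i)-z_{ij}^*]+\nu'_{ij}\big).
\end{aligned}\tag{1}$$
4. It draws a rotation $D_i$ with density $h_{\theta_k\alpha_k}$ and moves to
$$x_i(k+1)=\hat x_i+\mu_kR_ia_i\sum_{j\sim i}s'_{ij},\qquad R_i(k+1)=R_ie^{\alpha_kU_i}D_i,\qquad U_i=\operatorname{sk}(M_i)\sum_{j\sim i}s_{ij}.\tag{2}$$

Every draw uses fresh randomness, independent of all that precedes it. We write $\mathcal F_k$ for the history before step $k$.

Ideal sensors have $\chi=\chi'=1$ and $\nu=\nu'=0$. More generally we allow the following faults.

**Assumption 1.** The variables $\chi_{ij},\chi'_{ij}\in\{-1,0,1\}$ of step $k$ are jointly independent of $\mathcal F_k$ and of the draws in items 1 and 2. Both have mean $w_{ij}=w_{ji}\ge w>0$, constant in time. The errors satisfy $|\nu_{ij}|,|\nu'_{ij}|\le\eta k^{-1/2}$, and may depend arbitrarily on everything up to the moment of the reading.

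The size of an instance is
$$\Lambda=2+N/w+\eta+\max_{i,j}\|x_i(1)-x_j(1)\|+\max_{i,j}\|z^*_{ij}\|.$$
In Sections 3 and 4, $c$ and $C$ denote positive constants depending only on $p$, and $A\lesssim B$ means $A\le\Lambda^CB$.

*Discussion of the control law.*

(i) The attitude law uses only the sum of the bits $s_{ij}$, so it does not need to tell neighbors apart. The index $m$ is the number of body axes being compared.

(ii) The values $\chi=0$ and $\chi=-1$ model a failed link and a flipped bit. The two ends of an edge may suffer different faults. The errors $\nu$ cover asymmetric bias and hysteresis of vanishing size.

(iii) Identical agents that use only relative attitudes need randomness. On a cycle, let $R_i$ be the rotation by $2\pi i/N$ in a fixed plane. All agents see the same data, so a deterministic law multiplies all attitudes on the right by the same matrix, and $\delta(R)$ never changes.

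## 3 Analysis

The attitudes can be studied without reference to the positions. We identify the mean control, prove two inequalities for its potential, and then show that the network reaches the aligned set and remains near it.

### 3.1 The mean control

For $R,S\in SO(p)$ let $r_m(R,S)=\|(R-S)J_m\|$, so that $0=r_0\le r_1\le\dots\le r_{p-1}$. The nonzero singular values of $I-R^TS$ come in equal pairs. Hence the last column accounts for at most half of $\|R-S\|^2$, and
$$r_{p-1}(R,S)\ge\|R-S\|/\sqrt2.\tag{3}$$
Let $c_m=\pi_m\kappa_{pm}$, with $\kappa_n$ as in (A1). Then $\sum_m c_m\le1$ and $c_{m+1}\le c_m/(120p)$. Define
$$f=\sum_{m=1}^{p-1}c_mr_m,\qquad V(R)=\sum_{\{i,j\}\in E}w_{ij}f(R_i,R_j).$$
The function $V$ is Lipschitz. It is smooth on the open set $\mathcal O$, of full measure, where $r_1>0$ on every edge. There
$$\nabla_iV=-\sum_{j\sim i}w_{ij}\sum_mc_m\operatorname{sk}\operatorname{unit}\big((R_i^TR_j-I)J_m\big),\tag{4}$$
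and we use (4) as the definition of $\nabla V$ elsewhere.

Let $\bar U_k=\mathbb E[U(k)\mid\mathcal F_k]$. The quantity
$$\beta_k=\sum_{\{i,j\}\in E}\min\big\{1,\ \theta_k^{11}/r_1(R_i(k),R_j(k))^2\big\}$$
measures how close the network is to the discontinuities of (4).

**Lemma 1.** *For all $k$, $\|\bar U_k+\nabla V(R(k))\|^2\lesssim\beta_k$. Except during the first $\theta_k^{-6}$ steps of an epoch, $\mathbb E\beta_k\lesssim\theta_k^3$.*

*Proof.* Write $\theta=\theta_k$ and $\alpha=\alpha_k$. If $\nu=0$, then (A1) and (4) give $\bar U_k=-\nabla V(R(k))$. An error can alter a bit only when $|\langle M_i,R_i^TR_j-I\rangle|\le\eta k^{-1/2}\le\eta\theta^6$. By (A1) this has conditional probability at most $\min\{1,C\eta\theta^6/r_1\}$. The first claim follows.

Let $L=\theta^{-6}$. Compare the attitudes during steps $k-L,\dots,k$ with a walk that starts at $R(k-L)$ and applies only the dithers $D_i$. Given the past, each true increment is a mixture of heat kernels shifted by $e^{\alpha U}$, with $\|U\|\lesssim1$. By (A3) and (A4), the law of $R(k)$ has relative entropy
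$$\lesssim L\alpha^2/(\theta\alpha)=\theta^3$$
with respect to the law of the endpoint of the walk.

The walk runs for heat time $L\theta\alpha=\theta^5$. By (A2), its endpoint satisfies $\mathbb P(r_1\le r)\le Cr\theta^{-5/2}$ on each edge. For the walk we therefore have
$$\mathbb E\min\{1,\theta^{11}/r_1^2\}=\int_0^1\mathbb P\big(r_1\le\theta^{11/2}u^{-1/2}\big)\,du\le C\theta^3.$$
The last inequality of (A4) transfers this bound to $R(k)$. ∎

### 3.2 Two inequalities for the potential

For $1\le m\le p-1$ and $a$ in the standard basis of $\mathbb R^p$, define a smooth vector field on $SO(p)$ by
$$Z_{m,a}(R)=\Omega R,\qquad \Omega=Pau^T-ua^TP,$$
where $u$ is column $m$ of $R$ and $P=I-RJ_mR^T$. Its flow fixes the first $m-1$ columns and turns column $m$ toward $a$. On tuples of rotations, the same field acts on every entry. These flows are used only in the analysis. Put
$$\mathcal L_m=\sum_aZ_{m,a}^2,\qquad \mathcal L=\sum_m\mathcal L_m.$$

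**Proposition 1.** *If $r_1(R,S)>0$, then $\mathcal Lf(R,S)\le-c\|R-S\|^3$.*

*Proof.* Fix $m$ and let $d=p-m$. Let $u',P',\Omega'$ be the quantities associated with $S$. Dots denote derivatives along $Z_{m,a}$. We have $\dot u=Pa$ and $\dot P=-(Pau^T+ua^TP)$. Since $Pu=0$ and $\operatorname{tr}P=d$,
$$\sum_a\ddot u=-\sum_a\big((a^Tu)Pa+\|Pa\|^2u\big)=-d\,u.\tag{5}$$
Clearly $\mathcal L_mr_l=0$ for $l<m$.

*The case $l=m$.* Write $y=u-u'$, $b=\|y\|\le2$, $\sigma=r_{m-1}$ and $r=r_m$. Then $r^2=\sigma^2+b^2$, and $\sigma$ is constant along the flow. Differentiating twice and using (5),
$$\mathcal L_mr=\frac{\|P-P'\|^2-db^2}{r}-\frac{\|(P-P')y\|^2}{r^3}.$$
Now $P'-P=T+F$, where $T=uu^T-u'u'^T$ and $F=RJ_{m-1}R^T-SJ_{m-1}S^T$. With $q=1-b^2/4\in[0,1]$,
$$\|T\|^2=2qb^2,\qquad\|Ty\|^2=qb^4,\qquad\|F\|\le2\sigma.$$
Hence $\|P-P'\|^2\le2qb^2+10\sigma r$ and $\|(P-P')y\|^2\ge qb^4-4\sigma r^3$. Using $2-b^2/r^2=1+\sigma^2/r^2$, we obtain
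$$\mathcal L_mr\le-\Big(d-1+\frac{b^2}4\Big)\frac{b^2}r+15\sigma.$$
Since $b^2/r\ge r-\sigma$ and $b^4/r\ge b^3-4\sigma$, this gives
$$\mathcal L_mr_m\le\begin{cases}-r_m+16r_{m-1},&m\le p-2,\\ -b^3/4+16r_{m-1},&m=p-1.\end{cases}\tag{6}$$

*The case $l>m$.* Let $Q=R^TS$ and $H=\Omega'-\Omega$. Then $r_l=\|(Q-I)J_l\|$ and
$$\dot Q=R^THS,\qquad\ddot Q=R^T(\dot H-\Omega H+H\Omega')S.$$
As $\dot\Omega=\ddot uu^T-u\ddot u^T$, (5) gives $\sum_a\dot H=0$. The operator norm of $\Omega$ is $\|Pa\|$, and $\sum_a\|Pa\|^2=d$. Moreover,
$$\sum_a\|H\|^2\le4\|P'\otimes u'-P\otimes u\|^2\le4(2+\sqrt d)^2r_m^2\le36d\,r_m^2.$$
By the Cauchy–Schwarz inequality and $r_l\ge r_m$,
$$\mathcal L_mr_l\le\Big\|\sum_a\ddot Q\Big\|+\frac1{r_l}\sum_a\|\dot Q\|^2\le12d\,r_m+36d\,r_m\le48p\,r_m.\tag{7}$$

*Summation.* Combine (6) and (7) with the weights $c_l$. For $m\le p-2$, the coefficient of $r_m$ is
$$-c_m+16c_{m+1}+48p\sum_{l>m}c_l\le-c_m/2.$$
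Thus $\mathcal Lf\le-\frac14c_{p-1}(r_{p-2}+b^3)$, where now $r_{p-2}^2+b^2=r_{p-1}^2$. All distances are bounded, so the claim follows from (3). ∎

In (6) the term linear in $b$ cancels when $d=1$. This is the level at which a column moves on a circle and can wind, and only the cubic term remains there.

For a smooth positive probability density $\rho$ on $SO(p)^N$ and $\theta>0$, define
$$g=\nabla V+\theta\nabla\log\rho,\qquad\mathcal I_\theta(\rho)=\int\|g\|^2\rho.$$
Up to the factor $\theta^2$, this is the Fisher information of $\rho$ relative to $e^{-V/\theta}$. The next result says that a distribution which is nearly stationary at low temperature must lie near the aligned set.

**Proposition 2.** *For all such $\rho$ and $\theta$,* $\displaystyle\int\delta^3\rho\lesssim\mathcal I_\theta(\rho)/\theta+\theta$.

*Proof.* Let $Z$ be one of the fields $Z_{m,a}$, with flow $\varphi_t$. For every $l$, the first $l$ columns of a rotation obey an autonomous smooth equation along this flow. Therefore $\mathcal O$ is invariant, and $A=(R-S)J_l$ satisfies $\|\dot A\|,\|\ddot A\|\le C\|A\|$. It follows that $ZV$ and $Z^2V$ are bounded on $\mathcal O$.

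Differentiate $\int((ZV)\circ\varphi_t)\rho$ at $t=0$, once by dominated convergence and once after changing variables. This gives
$$-\int(Z^2V)\rho=\int ZV\,(Z\log\rho+\operatorname{div}Z)\,\rho.$$
Substitute $Z\log\rho=(\langle Z,g\rangle-ZV)/\theta$ and use $v(v'-v)\le v'^2/4$:
$$-\int(Z^2V)\rho\le\frac1{4\theta}\int\big(\langle Z,g\rangle+\theta\operatorname{div}Z\big)^2\rho\le C\Big(\frac N\theta\mathcal I_\theta(\rho)+N^2\theta\Big).$$
Here we used $\|Z\|^2\le CN$ and $|\operatorname{div}Z|\le CN$.

Now sum over the $p(p-1)$ fields. By connectivity, some edge has $\|R_i-R_j\|\ge\delta/N$. Proposition 1 therefore gives $-\mathcal LV\ge cw\delta^3/N^3$ on $\mathcal O$, which proves the claim. ∎

### 3.3 Reaching the aligned set

**Proposition 3.** *Every epoch contains a deterministic step $k^*$ such that $\mathbb E\,\delta(R(k^*))^3\lesssim\theta_{k^*}$.*

*Proof.* Fix the epoch, with gains $\theta$ and $\alpha$. Realize the dither of step $k$ as $B_{\theta\alpha}$, where $B$ is a fresh Brownian motion on $SO(p)^N$ with generator $\Delta$. Interpolate the attitudes by
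$$X_t=R(k)e^{\tau U(k)}B_{\theta\tau},\qquad t=k\alpha+\tau,\quad0\le\tau\le\alpha.$$
We use only the $\theta^{-12}$ steps that follow the first $\theta^{-6}$ steps of the epoch. They cover an interval of length $\theta^{-2}$ in $t$. The law of $X_t$ is a mixture of translated heat kernels, so it has a smooth positive density $\rho_t$. Consider the free energy
$$F(t)=\int(V+\theta\log\rho_t)\rho_t\ge0.$$
At the times $k\alpha$, (A2) gives $F\le\max V+CN\theta\log(2/\theta)\lesssim1$.

*Continuity of $F$.* Only the limit $\tau\downarrow0$ needs an argument. Let $\rho'_t$ be the density of $X'_t=R(k)B_{\theta\tau}$. Then
$$\int\rho_t\log\rho_t=\mathrm{KL}(\rho_t\,\|\,\rho_t')+\int\rho_t\log\rho_t'.$$
The first term is $\lesssim\tau/\theta$ by (A3) and (A4). In the second, $\rho'_t$ tends uniformly to the smooth positive density $\rho_{k\alpha}$, and $\rho_t$ tends to it weakly. Hence $F$ is continuous.

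*Dissipation.* Since $h_s$ is invariant under conjugation, $\rho_t(X)=\mathbb E\,h_{\theta\tau}(R(k)^{-1}Xe^{-\tau U(k)})$, where the kernel is the product over agents. Differentiating for $0<\tau<\alpha$,
$$\partial_t\rho_t=\theta\Delta\rho_t-\operatorname{div}(\rho_t\bar u_t),\qquad\bar u_t(X)=\mathbb E[U(k)\mid X_t=X].$$
Put $\phi=\bar u_t+\nabla V$, so that $\|\phi\|\lesssim1$. Integration by parts, which is valid for Lipschitz $V$, gives
$$\dot F=\int\langle g,\phi-g\rangle\rho_t\le-\tfrac12\mathcal I_\theta(\rho_t)+\tfrac12\mathbb E\|\phi(X_t)\|^2.\tag{8}$$

*The error term.* By the definition of $\bar u_t$,
$$\mathbb E\|\phi(X_t)\|^2=\mathbb E\langle\phi(X_t),U(k)-\bar U_k\rangle+\mathbb E\langle\phi(X_t),\bar U_k+\nabla V(X_t)\rangle.\tag{9}$$
The first term vanishes if $X_t$ is replaced by $X'_t$, because $B$ is independent of $\mathcal F_k$ and $U(k)$. Given $\mathcal F_k$ and $U(k)$, the laws of $X_t$ and $X_t'$ differ in total variation by $\lesssim\sqrt{\alpha/\theta}$, by (A3) and (A4). So the first term is $\lesssim\theta^{9/2}$.

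For the second term, (4) and the inequality $\|\operatorname{unit}(v)-\operatorname{unit}(v')\|\le2\|v-v'\|/\|v\|$ give
$$\|\nabla V(X_t)-\nabla V(R(k))\|^2\lesssim\sum_{\{i,j\}\in E}\min\Big\{1,\frac{\|X_t-R(k)\|^2}{r_1(R_i(k),R_j(k))^2}\Big\}.$$
By (A2),
$$\mathbb E\big[\|X_t-R(k)\|^2\mid\mathcal F_k\big]\lesssim\alpha^2+\theta\alpha\lesssim\theta^{11}.\tag{10}$$
Together with Lemma 1, this shows that $\mathbb E\|\bar U_k+\nabla V(X_t)\|^2\lesssim\mathbb E\beta_k\lesssim\theta^3$. Young's inequality in (9) now yields $\mathbb E\|\phi(X_t)\|^2\lesssim\theta^3$.

*Conclusion.* Integrating (8) gives $\int\mathcal I_\theta(\rho_t)\,dt\lesssim1$ over an interval of length $\theta^{-2}$. Thus $\mathcal I_\theta(\rho_t)\lesssim\theta^2$ for some $t$, and Proposition 2 gives $\mathbb E\,\delta(X_t)^3\lesssim\theta$. By (10), the same bound holds at the preceding sampling time. ∎

### 3.4 Global alignment

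**Theorem 1.** *Let the graph be connected and undirected, and let Assumption 1 hold. Under the law (1)–(2), for every initial condition and every $K\ge1$,*
$$\mathbb P\big(\delta(R(k))>k^{-1/60}\text{ for some }k\ge K\big)\le\Lambda^CK^{-1/60}.$$

*Proof.* Let $\bar R=\frac1N\sum_iR_i$ and $W=\frac12\sum_i\|R_i-\bar R\|^2$. Then
$$\delta^2/4\le W\le N\delta^2,\qquad\nabla_iW=-\operatorname{sk}(R_i^T\bar R),\qquad\|\nabla W\|\le\sqrt N\,\delta.$$
The tangent vectors $T_i=R_i\nabla_iW=\frac12(R_i\bar R^TR_i-\bar R)$ satisfy
$$T_i-T_j=\tfrac12(R_i-R_j)\bar R^TR_i+\tfrac12R_j\bar R^T(R_i-R_j).$$
This differs from $R_i-R_j$ by at most $\delta\|R_i-R_j\|$. Therefore
$$\begin{aligned}\langle\nabla W,\nabla V\rangle&=\sum_Ew_{ij}\sum_mc_m\big\langle\operatorname{unit}((R_i-R_j)J_m),T_i-T_j\big\rangle\\&\ge\sum_Ew_{ij}\big(f(R_i,R_j)-\delta\|R_i-R_j\|\big).\end{aligned}$$
Let $c_*=c_{p-1}/3$. By (3) and connectivity,
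$$\langle\nabla W,\nabla V\rangle\ge c_*w\delta\qquad\text{whenever }\delta\le c_*.\tag{11}$$

Take $\Phi=W^2$. Its derivatives up to order four are $\lesssim1$, and $\Delta\Phi\lesssim\delta^2$. Expanding the rotation and the heat semigroup gives
$$\mathbb E[\Phi(R(k+1))\mid\mathcal F_k]-\Phi(R(k))\le\alpha_k\big(\langle\nabla\Phi,\bar U_k\rangle+\theta_k\Delta\Phi\big)+\Lambda^C\alpha_k^2.$$
Put $\gamma_k=\|\bar U_k+\nabla V(R(k))\|$. If $\delta\le c_*$, then by (11) the expression in parentheses is at most
$$2W\delta\Big(\sqrt N\gamma_k-\frac{c_*w}2\Big)+\Big(\Lambda^C\theta_k\delta^2-\frac{c_*w}4\delta^3\Big)\lesssim\gamma_k^2+\theta_k^3.$$
By Lemma 1, the conditional increment of $\Phi$ is therefore $\lesssim\alpha_k(\beta_k+\theta_k^3)$ while $\delta\le c_*$.

Fix $\ell$, and let $\theta=2^{-\ell}$ and $0<\varepsilon\le c_*$. Start at the step $k^*$ of epoch $\ell$, where $\mathbb E\Phi\lesssim\theta$ by Proposition 3. Stop when $\delta$ first exceeds $\varepsilon$, or at the end of epoch $\ell+1$. Over these two epochs, Lemma 1 gives
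$$\sum_k\alpha_k(\mathbb E\beta_k+\theta_k^3)\lesssim\theta^{-6}\theta^{10}+\theta^{-2}\theta^3\lesssim\theta.$$
By optional stopping, $\mathbb E\Phi\lesssim\theta$ at the stopping time. Since $\Phi\ge\delta^4/16$,
$$\mathbb P\big(\delta>\varepsilon\text{ at some step of epoch }\ell+1\big)\lesssim2^{-\ell}\varepsilon^{-4}.$$
Choose $\varepsilon=\min\{c_*,2^{-(\ell+2)/5}\}$. This is smaller than $k^{-1/60}$ throughout epoch $\ell+1$, and the probability becomes $\lesssim2^{-\ell/5}$. Summing over the epochs that meet $[K,\infty)$ proves the theorem for $K\ge2^{12}$. For smaller $K$ it holds after enlarging $C$. ∎

## 4 Formation control without a common frame

The two ends of an edge now work with slightly different targets, $R_iz_{ij}^*$ and $R_jz^*_{ij}$. A sign can turn an arbitrarily small discrepancy into an unbalanced force of order one. The position dither prevents this, because it vanishes more slowly than the misalignment.

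**Theorem 2.** *Let the graph be connected and undirected, and let Assumption 1 hold. Under the law (1)–(2), for every desired shape and every initial condition, $\operatorname{err}(k)\to0$ almost surely. Moreover, there is a constant $C$ depending only on $p$ such that for every $\varepsilon\in(0,1)$,*
$$\mathbb P\big(\operatorname{err}(k)\le\varepsilon\text{ for all }k\ge(\Lambda/\varepsilon)^C\big)\ge1-\varepsilon.$$

*Proof.* Let $e_i=x_i-R_1x_i^*$, let $\bar e$ be the mean of the $e_i$, and put $Y_k^2=\sum_i\|e_i(k)-\bar e(k)\|^2$. Then $\operatorname{err}(k)\lesssim Y_k+\delta(R(k))$. Write $x_i(k+1)=x_i(k)+\mu_kv_i$, so that $\|v_i\|\le N$.

*Mean motion.* Suppose that $\delta(R(k))\le\mu_k^2$. The argument of the sign in $s'_{ij}$ then differs by $\lesssim\mu_k^2$ from
$$(R_ia_i)^T\big(e_j-e_i+\mu_k(\zeta_j-\zeta_i)\big).$$
Because of $\zeta_i$, this expression has conditional density at most $C/\mu_k$. The two signs thus differ with conditional probability $\lesssim\mu_k$. By (A1),
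$$\Big\|\mathbb E[v_i\mid\mathcal F_k]-\kappa_p\sum_{j\sim i}w_{ij}\psi(e_j-e_i)\Big\|\lesssim\mu_k,\qquad\psi(z)=\mathbb E\operatorname{unit}\big(z+\mu_k(\zeta_2-\zeta_1)\big).$$
The function $\psi$ is odd and satisfies $z^T\psi(z)\ge\|z\|-4\mu_k$. Connectivity gives $\sum_E\|e_j-e_i\|\ge Y_k/\sqrt N$. Pairing the two ends of each edge, we obtain
$$\sum_i(e_i-\bar e)^T\mathbb E[v_i\mid\mathcal F_k]\le-\frac{\kappa_pw}{\sqrt N}Y_k+\Lambda^C\mu_k(1+Y_k).$$
Let $Y'_k$ be computed like $Y_{k+1}$, but with the old attitude $R_1(k)$. The inequality $\|z+v\|\le\|z\|+(2z^Tv+\|v\|^2)/(2\|z\|)$ gives, for $Y_k>0$,
$$\mathbb E[Y_k'\mid\mathcal F_k]-Y_k\le\mu_k\Big(-\frac{\kappa_pw}{\sqrt N}+\Lambda^C\frac{\mu_k}{Y_k}+\Lambda^C\mu_k\Big).\tag{12}$$

*A likely event.* Let $\mathcal A$ be the event that $\delta(R(k))\le\mu_k^2$ and $\|R_1(k+1)-R_1(k)\|\le\mu_k^2$ for all $k\ge K$. By (A2), the fourth moment of the latter increment is $\lesssim k^{-11/6}$. Markov's inequality and Theorem 1 give $\mathbb P(\mathcal A^c)\lesssim K^{-1/60}$.

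Let $\xi_k=Y_k'-\mathbb E[Y_k'\mid\mathcal F_k]$. Choose $\Gamma=\Lambda^C$ large enough, and suppose that $\mu_K\le1/\Gamma$. Then always $|\xi_k|\le\Gamma\mu_k$ and $Y_k\le\Gamma k$. On $\mathcal A$ and for $k\ge K$ we have $|Y_{k+1}-Y'_k|\lesssim\mu_k^2$. Hence $Y_{k+1}\le Y_k+\Gamma\mu_k$ and, by (12),
$$Y_{k+1}\le Y_k-2\mu_k/\Gamma+\xi_k\qquad\text{whenever }Y_k\ge\Gamma\mu_k.\tag{13}$$
For fixed $q$, apply (A5) with $\lambda=1/(\Gamma^3\mu_q)$. It shows that
$$\sum_{k=q}^{n-1}(\xi_k-\mu_k/\Gamma)\le\sqrt{\mu_q}\qquad\text{for all }n\ge q,\tag{14}$$
except with probability at most $\exp(-\Gamma^{-3}q^{1/240})\lesssim q^{-2}$. So, outside an event of probability $\lesssim K^{-1/60}$, the event $\mathcal A$ occurs and (14) holds for all $q\ge K$.

*Convergence on this event.* Fix $n\ge K^2$. Let $q$ be the least integer in $[K,n]$ such that $Y_k\ge\Gamma\mu_k$ for all $q\le k<n$. By (13) and (14),
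$$0\le Y_n\le Y_q+\sqrt{\mu_q}-(n-q)\mu_n/\Gamma.$$
Either $q=K$ and $Y_q\le\Gamma K$, or $q>K$ and $Y_q\le2\Gamma\mu_{q-1}$. If $q\le n/2$, the subtracted term is at least $K^{119/60}/(2\Gamma)$. That is impossible once $K$ exceeds a fixed power of $\Lambda$. Therefore $q>n/2\ge K$, and
$$Y_n\le2\Gamma\mu_{q-1}+\sqrt{\mu_q}\lesssim n^{-1/240}.$$

We have shown that for $K\ge\Lambda^C$, with probability at least $1-\Lambda^CK^{-1/60}$, the bound $\operatorname{err}(n)\le\Lambda^Cn^{-1/240}$ holds for all $n\ge K^2$. Both claims follow. ∎

## 5 Smooth couplings with exact information

One might suspect that the dither alone is responsible for Theorem 1. The next result rules this out. The energy well used in its proof is the one behind the multistability theorem of [5].

**Theorem 3.** *Let $f_0:SO(p)\to[0,\infty)$ be of class $C^\infty$ and vanish exactly at $I$. On the cycle of $N$ agents let $V_0=\sum_if_0(R_i^TR_{i+1})$, and consider*
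$$R_i(k+1)=R_i(k)\exp\big(-\alpha_k\nabla_iV_0(R(k))\big)D_i(k),$$
*where the $D_i(k)$ are independent with densities $h_{s_k}$. There is $N_0$, depending only on $f_0$, with the following property. For all $N\ge N_0$, all deterministic positive sequences $\alpha_k,s_k$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, and all initial conditions,*
$$\mathbb P\big(\delta(R(k))\to0\big)<1.$$

*Proof.* Here constants may depend on $N$ and $f_0$.

*The well.* Let $b=\min\{f_0(Q):\|Q-I\|\ge1\}>0$. If $V_0<b$, consecutive attitudes are joined by unique shortest geodesics. These form a loop whose free homotopy class is locally constant on $\{V_0<b\}$. The class is trivial near the aligned set.

For the configuration in item (iii) of the discussion in Section 2.2, the class is nontrivial and $V_0=O(1/N)$. Choose $N_0$ so that this value is below $b$ for $N\ge N_0$. By Sard's theorem and compactness, there are an interval $[a,a+3d]$ strictly between this value and $b$, and a number $\gamma>0$, such that $\|\nabla V_0\|^2\ge2\gamma$ whenever $V_0\in[a,a+3d]$.

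*Almost sure alignment forces a weak dither.* Suppose that $\delta\to0$ almost surely. Divide the late steps into consecutive windows, in each of which the gains $\alpha_k$ sum to a number in $[1,2]$. Let $S_n$ be the sum of the $s_k$ in window $n$, and let $\Pi_i^n$ be the ordered product of the dithers of agent $i$ in it.

Alignment implies $\nabla V_0\to0$, so the total control in a window tends to zero. Since the norm is invariant under rotations on both sides, it follows that $(\Pi_1^n)^T\Pi_2^n\to I$ almost surely. These matrices are independent, with densities $h_{2S_n}$. The second Borel–Cantelli lemma gives
$$\sum_n\mathbb P\big(\|B_{2S_n}-I\|>\varepsilon\big)<\infty\qquad\text{for every }\varepsilon>0,$$
where $B$ is Brownian motion on $SO(p)$. In particular $S_n\to0$. By the maximal inequality in (A2), the following event $\mathcal B$ has positive probability when $n_0$ is large: in every window $n\ge n_0$, all partial products of each agent's dithers are within $2\varepsilon$ of $I$.

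*A weak dither cannot empty the well.* Within a window, let $\Pi(k)$ be the tuple of partial products before step $k$, and put $X(k)=R(k)\Pi(k)^{-1}$. Then
$$X(k+1)=X(k)\exp\big(-\alpha_k\Pi(k)\nabla V_0(R(k))\Pi(k)^{-1}\big).$$
Take $\varepsilon$ small and then $n_0$ large. On $\mathcal B$ we have $|V_0(X)-V_0(R)|\le\min\{d,\gamma\}$ and $\gamma\alpha_k\le d$, and Taylor's formula gives
$$V_0(X(k+1))\le V_0(X(k))-\alpha_k\big(\|\nabla V_0(X(k))\|^2-\gamma\big).$$
If a window starts with $V_0\le a+2d$, then $V_0(X)$ stays at or below this level and ends at most at $\max\{a+d,\,a+2d-\gamma\}$. Thus $V_0(R)\le a+3d$ throughout the window, and the next window again starts with $V_0\le a+2d$. For small $\varepsilon$ and large $n_0$ the steps are too short to change the homotopy class.

The state at the start of window $n_0$ has a positive density and is independent of $\mathcal B$. With positive probability it has a nontrivial class and $V_0<a$, and $\mathcal B$ occurs. The class then remains nontrivial forever, contradicting almost sure alignment. ∎

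## 6 Conclusion

Kinematic agents with a common clock can achieve an exact formation from binary information without a common frame. A single memoryless law with randomized comparators does so on every connected undirected graph, from every initial condition and in polynomial time, while fixed smooth potentials can remain trapped on long cycles.

The exponents have not been optimized and are far too large to guide a practical tuning. We have not treated the force-driven passive agents, reference velocities and persistent disturbances of [1]. Directed graphs and adversarial switching are also not covered, because the proof needs the mean control to be the gradient of a fixed potential.

## Appendix A. Probabilistic tools

The following facts are standard.

**(A1) Random comparators.** Let $u$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. By rotational symmetry, $\mathbb E[u\operatorname{sign}(u^Tv)]=\kappa_n\operatorname{unit}(v)$, where $\kappa_n=\mathbb E|u_1|\in(0,1]$ is nonincreasing in $n$. Also $\mathbb P(|u^Tv|\le r)\le C_nr/\|v\|$.

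**(A2) Heat kernel** (see [18]). The density $h_s$ is smooth, positive, and invariant under conjugation and inversion, and $h_s*h_t=h_{s+t}$. Let $B$ be Brownian motion on $SO(p)$ with generator $\Delta$, started at $I$. For $s\le1$ and unit vectors $v,v'$,
$$h_s\le Cs^{-p(p-1)/4},\qquad\mathbb E\|B_s-I\|^4\le Cs^2,\qquad\mathbb P(\|B_sv-v'\|\le r)\le Cr/\sqrt s.$$
The last bound holds because $B_sv$ is a Brownian motion on the sphere, with density at most $Cs^{-(p-1)/2}$. For fixed $\varepsilon$ and small $s$, the strong Markov property gives
$$\mathbb P\Big(\sup_{t\le s}\|B_t-I\|>2\varepsilon\Big)\le2\,\mathbb P(\|B_s-I\|>\varepsilon).$$

**(A3) Shifts.** For skew $\Omega$, the law of $e^\Omega B_s$ has relative entropy at most $\|\Omega\|^2/(4s)$ with respect to that of $B_s$. Indeed, it is the law at time $s$ of the diffusion with additional left-invariant drift $\Omega/s$, since this drift commutes with $\Delta$. Girsanov's theorem gives the bound. The same holds on $SO(p)^N$.

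**(A4) Relative entropy** (see [19]). The divergence $\mathrm{KL}$ is jointly convex, obeys the chain rule and does not increase on passing to marginals. Total variation is at most $\sqrt{\mathrm{KL}/2}$, and $\int(\sqrt\rho-\sqrt{\rho'})^2\le\mathrm{KL}(\rho\|\rho')$. Consequently, for $0\le\varphi\le1$,
$$\int\varphi\rho\le2\int\varphi\rho'+2\,\mathrm{KL}(\rho\|\rho').$$

**(A5) Martingales.** Let $\xi_k$ be martingale differences with $|\xi_k|\le b_k$, where the $b_k$ are deterministic. For $\lambda,r>0$, Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give
$$\mathbb P\Big(\sup_n\sum_{k=q}^{n-1}\big(\xi_k-\lambda b_k^2/2\big)>r\Big)\le e^{-\lambda r}.$$

## References

[1] M. Jafarian and C. De Persis. Formation control with binary information. arXiv:1304.4893, 2013.

[2] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica* 42, 2006.

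[3] G. Chen, F. L. Lewis and L. Xie. Finite-time distributed consensus via binary control protocols. *Automatica* 47, 2011.

[4] J. Wei, S. Zhang, A. Adaldo, J. Thunberg, X. Hu and K. H. Johansson. Finite-time attitude synchronization with distributed discontinuous protocols. arXiv:1705.02821.

[5] J. Markdahl. Synchronization on Riemannian manifolds: multiply connected implies multistable. arXiv:1906.07452.

[6] A. Sarlette and R. Sepulchre. Synchronization on the circle. arXiv:0901.2408.

[7] R. Tron, B. Afsari and R. Vidal. Intrinsic consensus on SO(3) with almost-global convergence. *IEEE Conference on Decision and Control*, 2012.

[8] J. Markdahl, J. Thunberg and J. Gonçalves. Almost global consensus on the n-sphere. arXiv:1609.04885.

[9] A. Sarlette and R. Sepulchre. Consensus optimization on manifolds. *SIAM Journal on Control and Optimization* 48, 2009.

[10] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.

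[11] A. Sarlette, S. E. Tuna, V. D. Blondel and R. Sepulchre. Global synchronization on the circle. *IFAC World Congress*, 2008.

[12] J. Zhao, Y. Wu and H. García de Marina. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595, 2026.

[13] L. Wang and A. Singer. Exact and stable recovery of rotations for robust synchronization. *Information and Inference* 2, 2013.

[14] H. B. Lawson and J. Simons. On stable currents and their application to global problems in real and complex geometry. *Annals of Mathematics* 98, 1973.

[15] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *Journal of the ACM* 68, 2021.

[16] S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

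[17] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

[18] E. P. Hsu. *Stochastic Analysis on Manifolds*. American Mathematical Society, 2002.

[19] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
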